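# Cross-Validation to Any Accuracy with Low-Rank Data in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate cross-validation (ACV) replaces the $N$ refits of leave-one-out cross-validation (LOOCV) by a single fit. For generalized linear models with $D$ approximately low-rank covariates, Stephenson, Udell, and Broderick gave an ACV algorithm that uses a rank-$K$ Hessian approximation, runs in $O(NDK+K^3)$ time, and has computable error bounds. Its error has two parts: one from truncating the Hessian, and one from linearizing the refit. No choice of $K$ reduces the second part. We give a randomized algorithm that reduces both, in the same time up to logarithmic factors, plus refits for a set of influential points whose size we bound. Once $K$ exceeds a constant multiple of an effective dimension $d$, it finds the change in every held-out prediction to relative error $\tilde O(d/K^{3/2})$, measured against *exact* LOOCV. We make no distributional assumptions, and our bounds are computable. For logistic regression with penalty $\lambda\ge\max_n\|x_n\|^2/N$, any relative error $\epsilon$ takes total time $\tilde O(ND(1+d+(d/\epsilon)^{2/3}))$, refits included. For ridge regression, we prove that the rate $d/K^{3/2}$ is optimal among algorithms based on matrix-vector products.

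## 1 Introduction

Leave-one-out cross-validation (LOOCV) is a reliable way to assess a high-dimensional model, but it calls for one refit per datapoint. Approximate cross-validation (ACV) avoids these refits by linearizing around the full-data fit [Rad and Maleki, 2020; Giordano et al., 2019a]. The main remaining expense is a $D\times D$ Hessian inverse. Stephenson et al. [2020] observed that a rank-$K$ approximation of the Hessian suffices when the data are approximately low rank (ALR). Their main theorem bounds the resulting error for generalized linear models (GLMs).

A user who wants more accuracy faces two obstacles. First, the error from the Hessian approximation falls slowly as $K$ grows. Second, the method converges to the linearization rather than to LOOCV. Later work has sharpened the analysis of the linearization [Rubinstein and Hopkins, 2026; Bellec, 2026] and found other ways to evaluate it [Nobel et al., 2024], but the gap to LOOCV remains. Further Newton steps or higher-order expansions [Giordano et al., 2019b] can close the gap. Used directly, they need either a pass over the data for every fold or high-order derivative tensors.

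We address both obstacles. We write the exact refit as a fixed point and iterate a cheap random approximation of the fixed-point map. Two observations make this work. First, the map is a contraction from a weighted maximum norm on predictions to the Euclidean norm. So the inverse Hessian need only be accurate entry by entry, which is much cheaper than accuracy in operator norm. Second, the nonlinear part of the map can be importance sampled, with a different distribution for each fold, at an error that carries no factor of the dimension. One data structure serves all $N$ folds.

Up to logarithms, each observation reduces one of the two errors by a factor of $\sqrt K$. A lower bound shows that the resulting rate is sharp for algorithms based on matrix-vector products.

## 2 Background: approximate CV methods

Let $X\in\mathbb R^{N\times D}$ have rows $x_n$, let $y_n$ be the responses, and let $\lambda>0$. We are given the fit

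$$\hat\theta:=\arg\min_{\theta}\ \frac1N\sum_{n=1}^N f(x_n^T\theta,y_n)+\frac\lambda2\|\theta\|^2, \tag{1}$$

where $f$ is convex and twice differentiable in its first argument. Deleting the $n$th summand gives the minimizer $\hat\theta_{\setminus n}$. The fitted values $z_n:=x_n^T\hat\theta$ are known, so LOOCV amounts to finding the *shifts*

$$\Delta_n:=x_n^T\hat\theta_{\setminus n}-x_n^T\hat\theta .$$

Write $g_n:=f'(z_n,y_n)$ and $w_n:=f''(z_n,y_n)$, and define

$$B:=\frac1{N\lambda}\sum_n w_nx_nx_n^T,\qquad H:=\lambda(I+B),\qquad Q_n:=\frac1N x_n^TH^{-1}x_n .$$

Here $H$ is the Hessian of (1). The infinitesimal jackknife (IJ) and Newton step (NS) approximations are

$$\Delta_n^{\rm IJ}:=g_nQ_n,\qquad \Delta_n^{\rm NS}:=\frac{g_nQ_n}{1-w_nQ_n}. \tag{2}$$

Stephenson et al. [2020, Theorem 1] evaluate (2) with a rank-$K$ Nyström approximation of $B$. Their bound adds (A) the effect of this approximation on $Q_n$ to (B) the error of (2) itself.

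To measure (A), let $\mu_1(B)\ge\mu_2(B)\ge\cdots$ be the eigenvalues of $B$, and let

$$T_K:=\sum_{j>K}\mu_j(B).$$

Their bound on the relative error in $Q_n$ is at least $T_K/(K+T_K)$ for some $n$. Term (B) does not depend on $K$, and it cannot be removed by a better analysis of (2). Appendix B justifies both statements and reviews related work.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is a universal constant that may change between uses. The notation $\tilde O$ hides logarithmic factors. Arithmetic operations, random draws, and evaluations of $f'$ and $f''$ have unit cost, and eigendecompositions take cubic time.

## 3 Methodology

We state our assumption on the loss, then the algorithm and its guarantee. Sections 4 and 5 explain the steps.

**Assumption 1.** We know a $\kappa\ge0$ such that, for every $m$,

$$|f''(z_m+u,y_m)-w_m|\le 2\kappa w_m|u|\qquad\text{whenever }\kappa|u|\le1. \tag{3}$$

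This is a local form of the self-concordance condition of Bach [2010]. Squared loss has $\kappa=0$. Logistic and Poisson regression have $\kappa=1$, because $|f'''|\le f''$ and $e^{|u|}-1\le2|u|$ for $|u|\le1$. Any $C^3$ loss with all $w_m>0$ satisfies (3) for some $\kappa$.

We define the *effective dimension*

$$d:=\sum_{n}(w_n+\kappa+\kappa g_n^2)\,Q_n . \tag{4}$$

For squared loss, $d$ equals the usual degrees of freedom $d_0:=\sum_nw_nQ_n=\operatorname{tr}B(I+B)^{-1}$. In general, $d\le d_0\max_n\{1+\kappa(1+g_n^2)/w_n\}$ when all $w_n>0$. Since $d_0\le R+T_R$ for every $R$, ALR data have small $d_0$ however large $D$ is.

**Algorithm 1** (approximation to $\{\Delta_n\}_{n=1}^N$). The inputs include integers $K$ and $L$.

1. Draw a standard Gaussian $\Omega_0\in\mathbb R^{D\times4K}$ and eigendecompose $\tilde B:=B\Omega_0(\Omega_0^TB\Omega_0)^\dagger\Omega_0^TB$. If $D\le4K$, take $\tilde B:=B$ instead. Set
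$$\eta:=\frac{200}{K}\Big(\operatorname{tr}B-\sum_{j\le K}\mu_j(\tilde B)\Big).$$
If $\eta>1/5$, report that $K$ is too small.
2. Set $P:=I+\tilde B$, $b_n:=(N\lambda)^{-1/2}P^{-1/2}x_n$, and $q_n:=\|b_n\|^2$. Let $S$ index the $K$ largest $q_n$. Set $q_{\max}:=\max_mq_m$ and $q_\circ:=\max_{m\notin S}q_m$.
3. With the convention $0/0=0$, set
$$\beta_n:=|g_n|\sqrt{q_n},\quad \gamma_n:=\kappa\beta_n\sqrt{q_\circ},\quad \bar\gamma_n:=\kappa\beta_n\sqrt{q_{\max}},\quad s_n:=K+\Big\lceil\frac{NK\beta_n^2}{\sum_m\beta_m^2}\Big\rceil .$$
Call $n$ *regular* if $w_nq_n+16\bar\gamma_n\le1/8$.
4. Set $\delta_n^0:=0$. For $t=1,\dots,L$, draw a fresh matrix $M$ as in (10) and a fresh sampling tree as in Section 5. For every regular $n$, set $\delta_n^t:=M\hat\Phi_n(\delta_n^{t-1})$, with $\hat\Phi_n$ as in (11).
5. Return $\tilde\Delta_n:=b_n^T\delta_n^L$ for regular $n$. For any other $n$, refit and return $\tilde\Delta_n:=\Delta_n$.

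Our main result is proved in Appendix C.3.

**Theorem 1.** *Suppose Assumption 1 holds, $3\log N\le L\le K/16$, and $1\le K<N$. For every dataset, the following hold with probability at least $1-N^3e^{-L}$ over the randomness of Algorithm 1. We have $\eta\le CT_K/K$, and if $\eta\le1/5$:*

**(1) Accuracy:** *For all $n$,*

$$|\tilde\Delta_n-\Delta_n|\le\epsilon_n\min\Big\{|\Delta_n|,\ \frac{|g_n|q_n}2\Big\},\qquad \epsilon_n:=20\eta\sqrt{\frac LK}+47\gamma_n\sqrt{\frac L{s_n}}+4^{1-L}. \tag{5}$$

*Moreover,*

$$\max_n\epsilon_n\le C\sqrt L\left(\frac{T_K}{K^{3/2}}+\frac{d}{K\sqrt N}\right)+4^{1-L}. \tag{6}$$

*With $\rho_n:=\kappa\max_{m\ne n}|x_m^T(\hat\theta_{\setminus n}-\hat\theta)|$, the inequality in (5) also holds when the middle term of $\epsilon_n$ is replaced by*

$$16\rho_n\sqrt{L/s_n}+60\gamma_nL/s_n . \tag{7}$$

**(2) Algorithm computation time:** *Steps 1–4 take $O(NDKL^5)$ time. Step 5 refits at most $Cd(1+\kappa\max_nQ_n)$ points.*

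**(3) Bound computation time:** *After Step 3, the relative bound $\epsilon_n$ and the absolute bound $\epsilon_n|g_n|q_n/2$ take $O(1)$ time for each $n$.*

One should think of $L$ as a constant multiple of $\log N$. Then $4^{1-L}$ and the failure probability are both below any chosen power of $1/N$.

The first term of (6) corresponds to error (A). It is of order $T_K/K^{3/2}$, where the earlier bound is at least of order $T_K/K$. The second term corresponds to error (B), which now also decreases with $K$. Equation (7) gives a direct comparison: the relative error of the exact Newton step can be about $\rho_n/2$ (Appendix B), whereas (7) divides $\rho_n$ by $\sqrt{s_n/L}\ge\sqrt{K/L}$.

These gains have a price. The running time has extra logarithmic factors, the bounds hold with high probability rather than surely, and some points may need refits.

Our first corollary combines the two terms of (6).

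**Corollary 1.** *If $K\ge Cd$, then on the event of Theorem 1 we have $\eta\le1/5$ and*

$$\max_n\epsilon_n\le C\sqrt L\,\frac{d}{K^{3/2}}+4^{1-L}.$$

Our second corollary also accounts for the cost of the refits.

**Corollary 2.** *Consider logistic regression with $\|x_n\|^2\le N\lambda$ for all $n$, and let $\epsilon\in(0,1)$. With probability at least $1-1/N$, and without knowing $d$, we can compute estimates satisfying $|\tilde\Delta_n-\Delta_n|\le\epsilon|\Delta_n|$ for all $n$ in total time*

$$ND\cdot\min\{N,\ 1+d+(d/\epsilon)^{2/3}\}\cdot\operatorname{polylog}(N/\epsilon).$$

See Appendix C.4 for both proofs. For covariates of unit norm, Corollary 2 allows $\lambda$ to be as small as $1/N$.

## 4 Exact CV as a fixed point with approximately low-rank data

We use the Nyström approximation as a change of coordinates, following its use as a preconditioner by Frangella et al. [2023]. Let $E:=P^{-1/2}(B-\tilde B)P^{-1/2}$, and let $A$ be the matrix with rows $\sqrt{w_m}\,b_m^T$. Then

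$$I+E=P^{-1/2}(I+B)P^{-1/2}=P^{-1}+A^TA,\qquad Q_n=b_n^T(I+E)^{-1}b_n . \tag{8}$$

So $I+E$ is the Hessian in the new coordinates. The computable number $\eta$ controls its distance from the identity.

**Lemma 1.** *With probability at least $1-7e^{-K}$, we have $0\preceq E\preceq\eta I$, $\operatorname{tr}E\le K\eta$, and $\eta\le CT_K/K$. In particular, $Q_n\le q_n\le(1+\eta)Q_n$ for all $n$.*

See Appendix C.1 for a proof. For the rest of Sections 4 and 5, we condition on this event and assume $\eta\le1/5$.

Next we describe the exact refit. Define the Taylor remainders

$$r_m(u):=f'(z_m+u,y_m)-g_m-w_mu,\qquad R_U(\delta):=\sum_{m\in U}r_m(b_m^T\delta)\,b_m\quad\text{for }U\subseteq[N].$$

Let $\delta_n^*:=(N\lambda)^{1/2}P^{1/2}(\hat\theta_{\setminus n}-\hat\theta)$, so that $\Delta_n=b_n^T\delta_n^*$. Appendix A shows that $\delta_n^*$ is the unique solution of

$$(I+E)\delta=\Phi_n(\delta),\qquad \Phi_n(\delta):=(g_n+w_nb_n^T\delta)\,b_n-R_{[N]\setminus\{n\}}(\delta). \tag{9}$$

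Replacing $\Phi_n$ by the constant $g_nb_n$ gives IJ. Dropping only the remainder gives NS.

We measure errors by their effect on predictions, using the seminorm

$$|v|_*:=\max_{m:\,b_m\ne0}\frac{|b_m^Tv|}{\|b_m\|}\le\|v\| .$$

**Lemma 2.** *Let $n$ be regular, and let $\mathcal B_n:=\{\delta:\|\delta\|\le2\beta_n\}$. For $\delta,\delta'\in\mathcal B_n$,*

$$\|\Phi_n(\delta)-\Phi_n(\delta')\|\le\tfrac18|\delta-\delta'|_* .$$

*Furthermore, $\delta_n^*\in\mathcal B_n$ and $|\Delta_n|\ge|g_n|q_n/2$.*

See Appendix C.2 for a proof. It matters that the smaller norm appears on the right. A random error spread over many directions is far smaller in $|\cdot|_*$ than in $\|\cdot\|$. Lemma 2 says that only this smaller quantity reaches the next iteration.

## 5 Approximating the fixed-point map

Iterating (9) directly has two expensive parts. Applying $(I+E)^{-1}$ needs a large matrix inverse, and evaluating all the $\Phi_n$ takes $O(N^2D)$ time. We approximate each in turn. The proofs are in Appendix D.

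**The inverse Hessian.** We keep the identity part of $(I+E)^{-1}$ and sketch the rest. This uses the preconditioner as a control variate, as Gyger et al. [2024] do for Gaussian process variances. Draw a standard Gaussian $\Omega\in\mathbb R^{D\times K}$ and set

$$G:=\sum_{j=1}^L(-1)^{j-1}E^j,\qquad M:=I-\frac1K(G\Omega)\Omega^T . \tag{10}$$

By (8), forming $G\Omega$ takes $O(NDKL)$ time. Each product with $M$ then takes $O(DK)$ time.

**Proposition 1.** *For any fixed $v$, with probability at least $1-(2N+3)e^{-L}$,*

$$\|Mv-(I+E)^{-1}v\|\le3\eta\|v\|,\qquad |Mv-(I+E)^{-1}v|_*\le6\eta\sqrt{L/K}\,\|v\| .$$

In Euclidean norm, this bound is no better than the one for the identity matrix. The gain is entirely in $|\cdot|_*$.

**The remainder.** Assumption 1 gives $|r_m(u)|\le\kappa w_mu^2$ for $\kappa|u|\le1$. We therefore want to sample $m$ with probability roughly proportional to $w_m(b_m^T\delta)^2$, without evaluating all these weights. A known device does this; see Appendix B for attribution.

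Arrange the indices $m\notin S$ as the leaves of a balanced binary tree. Draw independent standard Gaussian vectors $\zeta_m\in\mathbb R^{256L^3}$. At each node $\nu$, store

$$Z_\nu:=\sum_{m\text{ below }\nu}\sqrt{w_m}\,\zeta_mb_m^T .$$

Given $\delta$, walk down from the root. At each step, choose a child $\nu$ with probability proportional to $\|Z_\nu\delta\|^2$, or uniformly if both values vanish. Let $p_m$ be the probability of ending at leaf $m$.

**Proposition 2.** *The tree takes $O(NDL^3)$ time to build. Drawing a leaf $m$ and computing $p_m$ takes $O(DL^4)$ time. For any fixed $\delta$, with probability at least $1-4Ne^{-L}$,*

$$w_m(b_m^T\delta)^2\le2p_m\|A\delta\|^2\qquad\text{for all }m\notin S .$$

For fold $n$, we sum over $S$ exactly and draw $s_n$ independent leaves $m_1,\dots,m_{s_n}$:

$$\hat\Phi_n(\delta):=(g_n+w_nb_n^T\delta)b_n-R_{S\setminus\{n\}}(\delta)-\frac1{s_n}\sum_{i=1}^{s_n}\mathbf 1\{m_i\ne n\}\frac{r_{m_i}(b_{m_i}^T\delta)}{p_{m_i}}\,b_{m_i}. \tag{11}$$

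**Proposition 3.** *Let $n$ be regular, fix $\delta\in\mathcal B_n$, and set $\rho(\delta):=\kappa\max_{m\notin S\cup\{n\}}|b_m^T\delta|$, where an empty maximum is zero. With probability at least $1-6Ne^{-L}$ over the tree and the draws, $\|\hat\Phi_n(\delta)\|\le\frac54\beta_n$ and*

$$\big|(I+E)^{-1}\big(\hat\Phi_n(\delta)-\Phi_n(\delta)\big)\big|_*\le\beta_n\Big(6\rho(\delta)\sqrt{L/s_n}+22\gamma_nL/s_n\Big). \tag{12}$$

## 6 Optimality of the rate

We now ask whether $d/K^{3/2}$ can be improved. Consider ridge regression, where $f(z,y)=(z-y)^2/2$.

A *product algorithm* is given $\lambda$, the responses, and $\hat\theta$. It is also given the row norms, column norms, and singular values of $X$. Otherwise it sees $X$ only through adaptively chosen products $Xv$ or $X^Tu$. It may be randomized, and its other computation is free. For ridge regression, the method of Stephenson et al. [2020] is a product algorithm.

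**Theorem 2.** *Let $k\ge1$ be an integer, and let $0<\bar d\le k$, $N\ge20k$, and $D\ge8k$. There is a distribution over ridge regression problems, each with $d\le\bar d$ and $\max_n\|x_n\|^2\le N\lambda/8$, with the following property. For every product algorithm using at most $k$ products, with probability at least $1/2$ some $n$ satisfies*

$$|\tilde\Delta_n-\Delta_n|>\frac{\bar d}{128\,k^{3/2}}\,|\Delta_n| .$$

Appendix E gives the proof. It also shows that, under this norm condition, Algorithm 1 needs no refits and uses $O(KL^2)$ products.

Now take $d\ge1$ and $\epsilon\le1/(C\sqrt d)$, with $N,D\ge C(d/\epsilon)^{2/3}$. Corollary 1 and Theorem 2 show that relative error $\epsilon$ takes $\tilde\Theta((d/\epsilon)^{2/3})$ products on this class. The lower bound does not cover algorithms that read individual entries of $X$.

## 7 Conclusions

For GLMs with ALR data, one can go well beyond the accuracy of existing low-rank ACV at nearly the same cost, and the target can be exact LOOCV instead of its linearization. The error bounds remain computable, and their rate is optimal for product algorithms.

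Our results are theoretical. We have not optimized the constants or the power of $L$, and a practical implementation would need to. Two other questions remain open: whether reading entries of $X$ allows a faster rate, and how to obtain similar guarantees for nonsmooth penalties.

## Appendix A Derivation of the fixed-point equation

The leave-one-out objective is strongly convex. So $\hat\theta_{\setminus n}$ is the unique $\theta$ with

$$\sum_{m\ne n}f'(x_m^T\theta,y_m)x_m+N\lambda\theta=0 .$$

Subtract the identity $\sum_mg_mx_m+N\lambda\hat\theta=0$ and multiply by $(N\lambda)^{-1/2}P^{-1/2}$. Put $\delta=(N\lambda)^{1/2}P^{1/2}(\theta-\hat\theta)$, so that $x_m^T\theta=z_m+b_m^T\delta$. The condition becomes

$$\sum_{m\ne n}\big(w_mb_m^T\delta+r_m(b_m^T\delta)\big)b_m+P^{-1}\delta=g_nb_n .$$

Adding $w_nb_nb_n^T\delta$ to both sides and using (8) gives (9).

## Appendix B Previous ACV theory

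**The low-rank error.** In our normalization, Theorem 1 of Stephenson et al. [2020] bounds the error in $Q_n$ by $a_n:=\|\Pi x_n\|^2/(N\lambda)$. Here $\Pi$ projects onto the orthogonal complement of a $K$-dimensional subspace. By Ky Fan's principle, $\sum_nw_na_n=\operatorname{tr}(\Pi B)\ge T_K$. Also $\sum_nw_nQ_n\le K+T_K$. Hence $a_n/Q_n\ge T_K/(K+T_K)$ for some $n$.

Frangella et al. [2023, Theorem 4.2] give a later analysis of the Nyström approximation to a regularized inverse. For accuracy $\epsilon$, their sketch size is of order $\operatorname{tr}B(B+\epsilon I)^{-1}$, which can be as large as order $d_0/\epsilon$.

Random projections estimate leverage scores with $\tilde O(\epsilon^{-2})$ linear solves [Drineas et al., 2012]. RandALO [Nobel et al., 2024] uses random probes whose per-point error likewise decays as the inverse square root of their number. Our count $d+(d/\epsilon)^{2/3}$ is smaller than $\epsilon^{-2}$ when $\epsilon\ll d^{-1/2}$. When used for CV, all these methods approximate (2) rather than $\Delta_n$.

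**The linearization error.** Giordano et al. [2019a] and Wilson et al. [2020] give deterministic error bounds for (2). Rad and Maleki [2020] and Bellec [2026] treat random designs with $D$ proportional to $N$, and the latter allows nonsmooth penalties. Their setting includes $d$ of order $N$, where our theorem offers no savings.

Rubinstein and Hopkins [2026] need only local curvature conditions. For logistic regression with Gaussian covariates and $D\ll\sqrt N$, they show that the leave-one-out parameter error of NS is $\tilde\Theta(D/N^2)$.

A simple example shows the error of NS in predictions. Take intercept-only Poisson regression with positive responses of mean $\bar y$, and let $\lambda\to0$. With $t:=(\bar y-y_n)/((N-1)\bar y)$, we have

$$\Delta_n=\log(1+t),\qquad \Delta_n^{\rm NS}=t,\qquad \rho_n=|\Delta_n|.$$

The relative error of NS is therefore $\rho_n/2+O(\rho_n^2)$.

**Techniques we borrow.**

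- Combining a low-rank approximation with random probes of the residual is the idea behind Hutch++ [Meyer et al., 2021].
- Gower et al. [2018] use Taylor expansions as control variates for stochastic gradients.
- Gillenwater et al. [2019] sample from quadratic weights with a tree. The version with Gaussian sketches appears, for example, in Appendix A of arXiv:2612.24403. We prove Proposition 2 only for completeness.
- Our lower bound uses the standard method of conditioning a rotation-invariant matrix on the queries [Braverman et al., 2020]. Liaw et al. [2026] apply that method to diagonal estimation.

Our contribution is the guarantee against exact LOOCV, which rests on the two-norm contraction of Lemma 2, and the matching rate $d/K^{3/2}$.

## Appendix C Proofs from Sections 3 and 4

### C.1 Proof of Lemma 1

We use Halko et al. [2011, Theorem 10.8], with slightly weakened constants. Let $Y\in\mathbb R^{D\times D}$ have singular values $\sigma_j$. Let $\Omega_0$ be standard Gaussian with $k+p\le D$ columns, where $k\ge2$ and $p\ge4$. Let $\Pi$ project onto the range of $Y\Omega_0$. For $u,t\ge1$, except with probability $5t^{-p}+2e^{-u^2/2}$,

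$$\|(I-\Pi)Y\|\le\Big(1+t\sqrt{12k/p}\Big)\sigma_{k+1}+\frac{te\sqrt{k+p}}{p+1}\Big(\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}+u\sigma_{k+1}\Big).$$

Suppose $D>4K$. Take $Y=B^{1/2}$, $k=p=2K$, $t=\sqrt e$, and $u=\sqrt{2K}$. The definition of $\tilde B$ gives $B-\tilde B=B^{1/2}(I-\Pi)B^{1/2}\succeq0$. So, except with probability $7e^{-K}$,

$$\|B-\tilde B\|\le\Big(13.1\sqrt{\mu_{2K+1}(B)}+4.5\sqrt{T_{2K}/K}\Big)^2\le200\Big(\mu_{2K+1}(B)+\frac{T_{2K}}K\Big)\le\frac{200\,T_K}K .$$

The middle step is Cauchy–Schwarz. If $D\le4K$, the final bound holds trivially.

By Weyl's inequalities, $\mu_j(B)-\|B-\tilde B\|\le\mu_j(\tilde B)\le\mu_j(B)$. Summing over $j\le K$ gives

$$T_K\le K\eta/200\le201\,T_K .$$

Hence $\|B-\tilde B\|\le\eta\le CT_K/K$. Also $\operatorname{tr}(B-\tilde B)\le K\eta/200$ by the definition of $\eta$. Since $P\succeq I$, the norm and trace bounds pass to $E$. The comparison of $q_n$ with $Q_n$ follows from (8). ∎

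### C.2 Proof of Lemma 2

By (3), $|r_m'(u)|\le2\kappa w_m|u|$ whenever $\kappa|u|\le1$. For $u,u'$ in this range, integration gives

$$|r_m(u)-r_m(u')|\le\kappa w_m(|u|+|u'|)\,|u-u'|,\qquad |r_m(u)|\le\kappa w_mu^2 . \tag{13}$$

Let $\delta,\delta'\in\mathcal B_n$, and put $u_m=b_m^T\delta$ and $u_m'=b_m^T\delta'$. Regularity gives $\bar\gamma_n\le1/128$. So $\kappa|u_m|$ and $\kappa|u_m'|$ are at most $2\bar\gamma_n\le1$, and (13) applies.

Thus, for any $U$, we can write $R_U(\delta)-R_U(\delta')=A^Tc$ with

$$|c_m|\le\kappa\sqrt{w_m}\,(|u_m|+|u_m'|)\,\sqrt{q_{\max}}\,|\delta-\delta'|_* .$$

By (8), $\|A\|^2\le1+\eta\le2$. Therefore

$$\|R_U(\delta)-R_U(\delta')\|\le\sqrt2\,\kappa\sqrt{q_{\max}}\,\big(\|A\delta\|+\|A\delta'\|\big)|\delta-\delta'|_*\le8\bar\gamma_n|\delta-\delta'|_* . \tag{14}$$

We also have $\|w_nb_nb_n^T(\delta-\delta')\|\le w_nq_n|\delta-\delta'|_*$. Adding the two bounds and using regularity proves the first claim.

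Since $\|\Phi_n(0)\|=\beta_n$, the first claim gives $\|\Phi_n(\delta)\|\le\frac54\beta_n$ on $\mathcal B_n$. So $(I+E)^{-1}\Phi_n$ maps $\mathcal B_n$ into itself and is a Euclidean contraction there. Its fixed point solves (9), and hence equals $\delta_n^*$.

Finally, $\Delta_n=g_nQ_n+b_n^T(I+E)^{-1}\big(\Phi_n(\delta_n^*)-\Phi_n(0)\big)$. Using $Q_n\ge\frac56q_n$,

$$|\Delta_n|\ge\tfrac56|g_n|q_n-\sqrt{q_n}\cdot\tfrac14\beta_n\ge\tfrac12|g_n|q_n .\qquad∎$$

### C.3 Proof of Theorem 1

Condition on the event of Lemma 1, and suppose $\eta\le1/5$. Refitted points have no error, so consider a regular $n$.

**The good event.** Condition on the rounds before $t$, and suppose $\delta_n^{t-1}\in\mathcal B_n$. The new tree is independent of $\delta_n^{t-1}$, so Proposition 3 applies. The new $M$ is independent of $v:=\hat\Phi_n(\delta_n^{t-1})$, so Proposition 1 applies to $v$. Both conclusions hold except with probability $(8N+3)e^{-L}\le9Ne^{-L}$. When they hold,

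$$\|\delta_n^t\|\le(1+3\eta)\cdot\tfrac54\beta_n\le2\beta_n ,$$

so $\delta_n^t\in\mathcal B_n$ and the induction continues.

Take a union bound over $n$ and $t$, and include Lemma 1. Since $L\le K/16<N/16$, the total failure probability is at most

$$9N^2Le^{-L}+7e^{-K}\le N^3e^{-L}.$$

**Accuracy.** Write $\delta=\delta_n^{t-1}$ and $e_t:=|\delta_n^t-\delta_n^*|_*$. By (9),

$$\delta_n^t-\delta_n^*=\big(M-(I+E)^{-1}\big)\hat\Phi_n(\delta)+(I+E)^{-1}\big(\hat\Phi_n(\delta)-\Phi_n(\delta)\big)+(I+E)^{-1}\big(\Phi_n(\delta)-\Phi_n(\delta_n^*)\big).$$

We bound the three terms in $|\cdot|_*$.

- By Propositions 1 and 3, the first is at most $7.5\,\eta\beta_n\sqrt{L/K}$.
- The second is bounded by (12). With $\rho^*:=\rho(\delta_n^*)$, we have $\beta_n\rho(\delta)\le\beta_n\rho^*+\gamma_ne_{t-1}$. The resulting coefficient of $e_{t-1}$ is $6\gamma_n\sqrt{L/s_n}\le1/8$.
- By Lemma 2, the third is at most $e_{t-1}/8$.

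Together these give

$$e_t\le\tfrac14e_{t-1}+\beta_n\Big(7.5\,\eta\sqrt{L/K}+6\rho^*\sqrt{L/s_n}+22\gamma_nL/s_n\Big).$$

We have $e_0\le2\beta_n$ and $|\tilde\Delta_n-\Delta_n|\le\sqrt{q_n}\,e_L$. Summing the geometric series yields

$$|\tilde\Delta_n-\Delta_n|\le\frac{|g_n|q_n}2\Big(4^{1-L}+20\eta\sqrt{L/K}+16\rho^*\sqrt{L/s_n}+60\gamma_nL/s_n\Big).$$

By Lemma 2, the prefactor is at most $|\Delta_n|$. Using $\rho^*\le\rho_n$ gives the version with (7). Using instead $\rho^*\le2\gamma_n$ and $\sqrt{L/s_n}\le1/4$ gives (5).

For (6), the choice of $S$ gives $q_\circ\le\sum_mq_m/K$. By the choice of $s_n$, and since $q_m\le\frac65Q_m$, every $n$ satisfies

$$\frac{\gamma_n^2}{s_n}\le\frac{\kappa^2q_\circ\sum_m\beta_m^2}{NK}\le\frac{\big(\kappa\sum_mq_m\big)\big(\kappa\sum_mg_m^2q_m\big)}{NK^2}\le\frac{Cd^2}{NK^2}.$$

Combining this with $\eta\le CT_K/K$ proves (6).

**Algorithm computation time.** If $D>4K$, we apply $B$ through $X$ and keep $\tilde B$ in factored form. Steps 1–3 then take $O(NDK+DK^2)=O(NDK)$ time. If $D\le4K$, they take $O(ND^2+D^3)=O(NDK)$ time.

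In each round, forming $M$ costs $O(NDKL)$ and building the tree costs $O(NDL^3)$. The sums over $S$ and the products with $M$ cost $O(NDK)$. There are $\sum_ns_n\le3NK$ draws, each costing $O(DL^4)$. The total over $L$ rounds is $O(NDKL^5)$.

A point that is not regular has $w_nq_n>1/16$ or $\bar\gamma_n>1/256$. The number of such points is at most

$$16\sum_nw_nq_n+256^2\kappa^2q_{\max}\sum_ng_n^2q_n\le Cd\big(1+\kappa\max_nQ_n\big).$$

**Bound computation time.** The numbers $\eta,\gamma_n,s_n,g_n,q_n$ are all available after Step 3. ∎

### C.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Suppose $K\ge2d$. If $\mu_{K+1}(B)>1$, then $d\ge d_0>(K+1)/2$, a contradiction. So $\mu_j(B)\le1$ for $j>K$, which gives

$$T_K\le\sum_{j>K}\frac{2\mu_j(B)}{1+\mu_j(B)}\le2d .$$

Hence $\eta\le Cd/K$, which is at most $1/5$ once $K$ is a large enough multiple of $d$. The error bound follows from (6) and $K<N$. ∎

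**Corollary 2.** We first bound the cost of one refit. Johnson and Zhang [2013, Theorem 1] consider an average of $N$ convex, $\Lambda$-smooth functions that is $\lambda$-strongly convex. Each epoch of their method uses $O(N+\Lambda/\lambda)$ component gradients and halves the expected suboptimality.

The leave-one-out objective is the average over $m$ of $\mathbf 1\{m\ne n\}f(x_m^T\theta,y_m)+\frac\lambda2\|\theta\|^2$. Since $f''\le1/4$, we may take $\Lambda=\lambda(1+N/4)$. One epoch therefore costs $O(ND)$.

Start from $\hat\theta$, where the gradient is $-g_nx_n/N$. By strong convexity, the iterate $\theta_j$ after $j$ epochs satisfies

$$\mathbb E\|\theta_j-\hat\theta_{\setminus n}\|^2\le2^{-j}\,\frac{g_n^2\|x_n\|^2}{(N\lambda)^2}.$$

Let $\bar H\preceq\Lambda I$ be the leave-one-out Hessian averaged over the segment from $\hat\theta$ to $\hat\theta_{\setminus n}$. Then $\Delta_n=g_nx_n^T\bar H^{-1}x_n/N$, so $|\Delta_n|\ge|g_n|\|x_n\|^2/(N\Lambda)$. It follows that

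$$\mathbb E\big(x_n^T\theta_j-x_n^T\hat\theta_{\setminus n}\big)^2\le2^{-j}(1+N/4)^2\Delta_n^2 .$$

By Markov's inequality, $j=O(\log(N/\epsilon))$ epochs give relative error $\epsilon$ except with probability $1/(2N^2)$.

Now set $L=\lceil6\log(4N/\epsilon)\rceil$, so that $4^{1-L}\le\epsilon/2$. Starting from $K=16L$, run Steps 1–3 and double $K$ until $\eta\le1/5$ and $\max_n\epsilon_n\le\epsilon$. Then complete the algorithm, using the approximate refits above. If $K\ge N$ at any stage, refit every point instead.

By Corollary 1, the doubling stops with $K=O(L+d+(\sqrt Ld/\epsilon)^{2/3})$. Since $Q_n\le\|x_n\|^2/(N\lambda)\le1$ and $\kappa=1$, Step 5 makes $O(\min\{d,N\})$ refits. Refitting every point occurs only when $N$ is at most the above bound on $K$. The stated time follows in both cases.

There are at most $\log_2N$ trials, each failing with probability at most $N^3e^{-L}$. There are at most $N$ refits. A union bound gives total failure probability at most $1/N$. ∎

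## Appendix D Proofs from Section 5

We use three standard inequalities.

- By Laurent and Massart [2000, Lemma 1], except with probability $2e^{-L}$,
$$|\chi_k^2/k-1|\le2\sqrt{L/k}+2L/k . \tag{15}$$
- For a fixed matrix $Y$ and a standard Gaussian vector $\zeta$, Gaussian concentration gives $\|Y\zeta\|\le\|Y\|_F+\sqrt{2L}\,\|Y\|$ except with probability $e^{-L}$.
- Take $s$ i.i.d. variables with variance at most $\sigma^2$, each within $a$ of its mean. By Bernstein's inequality, their average is within $\sigma\sqrt{2L/s}+2aL/(3s)$ of the mean, except with probability $2e^{-L}$.

### D.1 Proof of Proposition 1

We may assume $\|v\|=1$. Each eigenvalue $\mu\in[0,\eta]$ of $E$ gives the eigenvalue $\mu(1-(-\mu)^L)/(1+\mu)\in[0,\mu]$ of $G$. Hence

$$\|G\|\le\eta,\qquad \|G\|_F^2\le\eta\operatorname{tr}E\le K\eta^2 .$$

The truncation error $F:=I-G-(I+E)^{-1}$ satisfies $\|F\|\le\eta^{L+1}\le\eta/\sqrt K$.

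The vector $\xi:=\Omega^Tv$ is standard Gaussian in $\mathbb R^K$, and it is independent of $(I-vv^T)\Omega$. So $\Omega\Omega^Tv$ has the law of $\|\xi\|^2v+\|\xi\|(I-vv^T)\zeta$, where $\zeta$ is an independent standard Gaussian vector. Therefore $Mv-(I+E)^{-1}v$ has the law of

$$Fv-\Big(\frac{\|\xi\|^2}K-1\Big)Gv-\frac{\|\xi\|}K\,h,\qquad h:=G(I-vv^T)\zeta .$$

Recall that $L/K\le1/16$. The following bounds hold together except with probability $(2N+3)e^{-L}$.

- By (15), $\big|\|\xi\|^2/K-1\big|\le2.5\sqrt{L/K}\le5/8$. In particular, $\|\xi\|/K\le\sqrt{2/K}$.
- By Gaussian concentration, $\|h\|\le\eta(\sqrt K+\sqrt{2L})$.
- Each $b_m^Th/\|b_m\|$ is a centered Gaussian with variance at most $\eta^2$. A union bound gives $|h|_*\le\eta\sqrt{2L}$.

The Euclidean error is then at most $\eta(\frac14+\frac58+\sqrt2+\frac12)\le3\eta$. The error in $|\cdot|_*$ is at most $(1+2.5+2)\eta\sqrt{L/K}\le6\eta\sqrt{L/K}$. ∎

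### D.2 Proof of Proposition 2

The tree has fewer than $2N$ nodes and depth at most $\lceil\log_2N\rceil\le L$. Each $Z_\nu$ has $O(DL^3)$ entries, and at an internal node it is the sum of the two children's matrices. The probability $p_m$ is the product of the transition probabilities along the walk. These facts give the running times.

Let $W_\nu:=\sum_{m\text{ below }\nu}w_m(b_m^T\delta)^2$ and $k:=256L^3$. Then $\|Z_\nu\delta\|^2$ has the law of $W_\nu\chi_k^2$. By (15) and a union bound, except with probability $4Ne^{-L}$, every node satisfies

$$\big|\,\|Z_\nu\delta\|^2/k-W_\nu\big|\le W_\nu/(4L).$$

On this event, the walk moves from a node $\nu$ with $W_\nu>0$ to its child $\nu'$ with probability at least $(1-\frac1{2L})W_{\nu'}/W_\nu$. For a leaf with $W_m>0$, multiplying along the path gives

$$p_m\ge\Big(1-\frac1{2L}\Big)^L\frac{W_m}{W_{\rm root}}\ge\frac{W_m}{2\|A\delta\|^2}.$$

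For a leaf with $W_m=0$, the claim is trivial. ∎

### D.3 Proof of Proposition 3

Condition on a tree for which the conclusion of Proposition 2 holds, and write $u_m=b_m^T\delta$. We have $\|A\delta\|^2\le8\beta_n^2$. So by (13), for $m\notin S$,

$$|r_m(u_m)|\le\kappa w_mu_m^2\le16\kappa\beta_n^2\,p_m . \tag{16}$$

In particular, every nonzero remainder has positive probability, so $\hat\Phi_n(\delta)$ is unbiased for $\Phi_n(\delta)$.

By (16), each sampled vector in (11) has norm at most $16\kappa\beta_n^2\sqrt{q_\circ}=16\gamma_n\beta_n$. By (14) with $\delta'=0$, we have $\|R_{S\setminus\{n\}}(\delta)\|\le16\bar\gamma_n\beta_n$. Since $\gamma_n\le\bar\gamma_n$ and $n$ is regular,

$$\|\hat\Phi_n(\delta)\|\le\beta_n+2\beta_n(w_nq_n+16\bar\gamma_n)\le\tfrac54\beta_n .$$

To prove (12), fix $l$ with $b_l\ne0$ and set $v:=(I+E)^{-1}b_l/\|b_l\|$. Then $\|v\|\le1$. By (8), also $\|Av\|^2\le v^T(I+E)v\le1$.

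Let $Y$ be the inner product of $v$ with one sampled vector. Then $|Y|\le16\gamma_n\beta_n$. By (16),

$$\mathbb EY^2=\sum_{m\notin S\cup\{n\},\ p_m>0}\frac{(v^Tb_m)^2r_m(u_m)^2}{p_m}\le16\beta_n^2\sum_{m\notin S\cup\{n\}}w_m(v^Tb_m)^2\kappa^2u_m^2\le16\beta_n^2\rho(\delta)^2 .$$

Apply Bernstein's inequality with $\sigma=4\beta_n\rho(\delta)$ and $a=32\gamma_n\beta_n$, and take a union bound over $l$. This proves (12) with additional failure probability at most $2Ne^{-L}$. ∎

## Appendix E Proofs and discussion from Section 6

### E.1 Proof of Theorem 2

**The data.** Set $p=4k$, $\tau=\bar d/(16k)\le1/16$, and $\lambda=1/N$. Let $O$ be a Haar-distributed $p\times p$ orthogonal matrix. The dataset consists of:

- the $p$ rows of $\sqrt\tau\,[\,I\ \ O\,]$, each with response $0$;
- for each $i\le p$ and each sign, two copies of the row $\frac{\sqrt\tau}2(e_i^T,\pm e_i^T)$, one with response $1$ and one with response $-1$.

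This gives $20k$ rows and $8k$ columns. We pad with zeros to reach size $N\times D$, which changes none of the calculations below. We have

$$B=X^TX=\tau I+2\tau\Pi,\qquad \Pi:=\frac12\begin{pmatrix}I&O\\O^T&I\end{pmatrix},$$

and $\Pi$ is an orthogonal projector of rank $p$. Thus $d\le\operatorname{tr}B=4p\tau=\bar d$ and $\|x_n\|^2\le2\tau\le N\lambda/8$.

Since $X^Ty=0$, we have $\hat\theta=0$. The row norms, column norms, and singular values do not depend on $O$ either. So the algorithm initially knows nothing about $O$.

**The shifts.** Let $n(i)$ index the row $\frac{\sqrt\tau}2(e_i^T,e_i^T)$ with response $-1$, so that $g_{n(i)}=1$. We have

$$(I+B)^{-1}=\frac1{1+\tau}\Big(I-\frac{2\tau}{1+3\tau}\Pi\Big).$$

The Newton step is exact for squared loss, so

$$Q_{n(i)}=\frac{\tau(1+2\tau-\tau O_{ii})}{2(1+\tau)(1+3\tau)},\qquad \Delta_{n(i)}=\frac{Q_{n(i)}}{1-Q_{n(i)}}>0 .$$

As a function of $O_{ii}\in[-1,1]$, the quantity $\log\Delta_{n(i)}$ is decreasing. Its derivative has magnitude at least $\tau/(1+3\tau)\ge3\tau/4$.

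Put $\epsilon:=\tau/(8\sqrt k)=\bar d/(128k^{3/2})$. An estimate with relative error at most $\epsilon$ confines $\log\Delta_{n(i)}$ to an interval of length $\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$. It therefore confines $O_{ii}$ to an interval of length at most $4\epsilon/\tau=1/(2\sqrt k)$.

**What the products reveal.** Fix the algorithm's internal randomness. Each product with $X$ or $X^T$ can be answered from one product with $O$ or $O^T$, so we reveal the latter.

At every stage, the answers determine $O$ on a subspace $V$, with image $U=OV$. Conditional on the answers, the restriction $O:V^\perp\to U^\perp$ is a Haar isometry. This follows by induction. A new query reveals the image or preimage of one vector that is fixed given the past. By invariance of Haar measure, the isometry between the remaining orthogonal complements is again Haar. Revealing extra products if necessary, we may assume $\dim V=\dim U=k$ at the end.

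Write $P_U$ and $P_V$ for the orthogonal projectors. We have $\sum_i(\|P_Ue_i\|^2+\|P_Ve_i\|^2)=2k=p/2$. So some index $i$, determined by the answers, has $\|P_Ue_i\|^2+\|P_Ve_i\|^2\le1/2$. For this index,

$$a:=\|P_{U^\perp}e_i\|\,\|P_{V^\perp}e_i\|\ge1/\sqrt2 .$$

Conditionally, $O_{ii}$ is a known constant plus $a$ times one coordinate of a uniform unit vector in $\mathbb R^{3k}$. That coordinate has density at most

$$\frac{\Gamma(3k/2)}{\sqrt\pi\,\Gamma((3k-1)/2)}\le\sqrt{\frac{3k}{2\pi}} .$$

So $O_{ii}$ has conditional density at most $\sqrt{3k/\pi}\le\sqrt k$. The algorithm's estimate is determined by the answers. The corresponding interval of length $1/(2\sqrt k)$ therefore contains $O_{ii}$ with probability at most $1/2$. ∎

### E.2 Algorithm 1 as a product algorithm

Consider ridge regression with $\|x_n\|^2\le N\lambda/8$. Then $\kappa=0$ and $w_nq_n\le1/8$, so every point is regular. All remainders vanish, so the tree is not needed.

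Steps 1–3 need $\tilde B$, $\operatorname{tr}B$, and the $q_n$. These come from the row norms and $O(K)$ products: those that form $B\Omega_0$, and the products of $X$ with the eigenvectors of $\tilde B$ that have nonzero eigenvalue.

In Step 4, it suffices to track the scalars $a_n^t:=b_n^T\delta_n^t$. They obey

$$a_n^t=(b_n^TMb_n)(g_n+a_n^{t-1}),\qquad b_n^TMb_n=q_n-\frac1K(b_n^TG\Omega)(\Omega^Tb_n).$$

All these coefficients come from $XP^{-1/2}G\Omega$ and $XP^{-1/2}\Omega$, which take $O(KL)$ products per round. The total is $O(KL^2)$ products.
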